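\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cmax}{c_{\max}}
\newcommand{\cmin}{c_{\min}}
\newcommand{\df}{\stackrel{\mathrm{def}}{=}}

\begin{document}

\title{Buffer Overflow Probability of Sequential Codes for General Sources with Conditional Cost Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study buffer overflow when a source is encoded in real time for a noiseless channel whose symbol durations are conditional costs, bounded above and away from zero. Suppose first that the conditional cost capacity is constant. We show that every source on a countable alphabet, stationary or not, has one sequential code that is nearly optimal at all times and for all buffer sizes. If its rate is larger by a factor $1+\gamma$ and its buffer by $O(\log(1/\gamma))$, then its overflow probability is at most $1+\gamma$ times that of any causal code. The same bounds extend Jelinek's R\'enyi entropy formula to all such sources. On a finite alphabet, one universal code has the same guarantee in the steady state for all stationary ergodic sources.

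We then drop the assumption on the cost capacity. For every finite-alphabet stationary ergodic source, we determine the infimum of the rates at which the long-run fraction of overflows can be made arbitrarily small. It can exceed the rate needed by block codes. We also characterize the cost functions that are equivalent to the codeword length for all sources.
\end{abstract}

\section{Introduction}
When a source of constant speed is compressed for a channel of constant speed, the data must wait in a buffer, and a finite buffer may overflow. Jelinek \cite{Jelinek} found the best exponent of the overflow probability for i.i.d.\ sources and buffered variable-length codes, in terms of the R\'enyi entropy. Jelinek and Schneider \cite{JS} treated Markov sources, and Humblet \cite{Humblet} gave a Huffman-type construction. Chang and Sahai \cite{CS} determined the optimal exponent among all causal codes for i.i.d.\ sources. L\"ubben and Fidler \cite{LF} derived delay bounds for particular codes by network calculus.

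A second line of work replaces the buffer by a single block and asks whether one codeword exceeds a threshold. Merhav \cite{Merhav} found the optimal exponent for unifilar sources and showed that it is attained universally. Uchida and Han \cite{UH} treated {\it general} sources and unequal symbol costs. Nomura and Matsushima \cite{NM} obtained the first- and second-order thresholds for conditional costs with constant cost capacity. They asked about more general cost functions, and about the relation to fixed-length coding. Nomura \cite{Nomura} answered the latter question for a single block.

The block results cover general sources, but they do not describe a buffer. A backlog is carried over from one block to the next, and a code that is best for one block and one threshold may be poor for a block that overlaps it.

In this paper, we treat the buffer problem itself for general sources. Our main result, Theorem \ref{th:main}, says that for the cost functions of \cite{NM} the conflict between overlapping blocks almost disappears. One code comes close to the minimum overflow probability for every time and every buffer size. The bound is nonasymptotic and multiplicative, so it applies equally to exponential tails, heavy tails and zero overflow. Theorem \ref{th:univ} is a universal steady-state version for finite-alphabet stationary ergodic sources, with no mixing condition. Next, we give general formulas for the required rate (Theorems \ref{th:eps} and \ref{th:exp}) and its second-order term for i.i.d.\ sources (Theorem \ref{th:second}).

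Finally, we allow any conditional cost bounded above and away from zero. Theorem \ref{th:sus} is a real-time version of Shannon's noiseless coding theorem \cite{Shannon} for these costs and finite-alphabet stationary ergodic sources. Its capacity can be smaller than the block capacity. Theorem \ref{th:iff} identifies the costs that affect the overflow probabilities of all sources through a single number.

Several ingredients are borrowed. Bounding a causal code by a block code on one window is the converse argument of \cite{CS}; we strengthen it to all windows at once. Random restarts of a probability assignment come from work on switching sources and experts \cite{Willems,HW}. Our encoder is an arithmetic code with cost \cite{HU}, with gaps that limit the delay as in Shayevitz {\it et al.} \cite{SMFZ}, and with overlapping cells as in redundant number systems \cite{Avizienis}.

\section{Preliminaries}
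\subsection{Sequential codes with cost for general source}
A {\it general} source is here an arbitrary random sequence ${\bf X}=(X_1,X_2,\ldots)$ on a countable alphabet ${\cal X}$. Unlike in block coding \cite{Han}, the laws of the blocks $X^t=X_1\cdots X_t$ are necessarily consistent. We write $P(x^t)$ and $P(y|x^s)$ for probabilities and conditional probabilities of source strings. A stationary source is extended to negative times when convenient.

Let ${\cal U}=\{1,\ldots,K\}$, $K\ge2$, be the code alphabet. All logarithms other than $\ln$ are to the base $K$. A string $u^l$ has cost $c(u^l)=\sum_{i=1}^l c(u_i|u^{i-1})$, and we put $c(w|u)=c(uw)-c(u)$. Throughout, we assume
\begin{equation}\label{bounded}
0<\cmin\le c(a|u)\le\cmax<\infty
\end{equation}
for all symbols $a$ and strings $u$. The cost function is called {\it regular} \cite{YN}, with cost capacity $\alpha_c$, if
\[
\sum_{a\in{\cal U}}K^{-\alpha_c c(a|u)}=1\qquad\mbox{for every string }u .
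\]
This is the class used in \cite{HU,NM}. Let $W(L)$ be the largest size of a prefix-free set of strings $w$ with $c(w|u)\le L$, maximized over nonempty $u$. It is finite by (\ref{bounded}). For a regular cost, the Kraft inequality gives $W(L)\le K^{\alpha_cL}$.

The symbol $X_t$ arrives at time $t$. The channel spends $R>0$ units of cost per unit of time, and we call $R$ the {\it rate}. Thus the code symbol $U_i$ starts at time $c(U^{i-1})/R$ and is received at time $c(U^i)/R$. A {\it sequential encoder} is any map $\varphi$ that chooses each symbol from what is known when it starts:
\[
U_i=\varphi\bigl(U^{i-1},X^{\lfloor c(U^{i-1})/R\rfloor}\bigr).
\]
At time $\tau$ the receiver has $U[\tau]$, the longest prefix of $U_1U_2\cdots$ of cost at most $R\tau$.

\subsection{Overflow Probability of Buffer}
We say that $U[\tau]$ {\it determines} $X^t$ if the actual value of $X^t$ has conditional probability one given $U[\tau]$. The symbol $X_t$ stays in the buffer until this happens. For an integer $d$, the buffer therefore holds more than $d$ symbols at time $t+d$ exactly when $U[t+d]$ does not determine $X^t$.

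\begin{definition}
For an integer $t\ge1$ and a real $d\ge0$, a {\it $(t,d)$-overflow} is the event that $U[t+d]$ does not determine $X^t$. Its probability is denoted by $\varepsilon_t(\varphi,R,d)$, and
\[
\varepsilon_t^*(R,d)\df\inf_\varphi\varepsilon_t(\varphi,R,d).
\]
\end{definition}

The encoder in this infimum may be tuned to the pair $(t,d)$, with no regard for other times or buffer sizes. In the next definition, one encoder must serve all times.

\begin{definition}
Let $0\le\varepsilon<1$ and $E>0$. A rate $R$ is
\begin{enumerate}
\item {\it $\varepsilon$-achievable} if some $\varphi$ satisfies $\lim_{d\to\infty}\sup_t\varepsilon_t(\varphi,R,d)\le\varepsilon$;
\item {\it $(\varepsilon,d)$-achievable} if some $\varphi$ satisfies $\sup_t\varepsilon_t(\varphi,R,d)\le\varepsilon$;
\item {\it $E$-reliable} if some $\varphi$ and $A<\infty$ satisfy $\varepsilon_t(\varphi,R,d)\le AK^{-Ed}$ for all $t$ and $d$;
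\item {\it sustainable} if for every $\beta>0$ there are $\varphi$ and $d$ such that, with probability one, the set of $t$ with a $(t,d)$-overflow has upper density at most $\beta$.
\end{enumerate}
The infima of these rates are $R(\varepsilon|{\bf X})$, $R(\varepsilon,d|{\bf X})$, $R_e(E|{\bf X})$ and $R_s({\bf X})$, respectively, where $\inf\emptyset=\infty$.
\end{definition}

Our bounds involve all windows $X_{t-n+1}^t$ that end at time $t$.

\begin{definition}
A {\it ranking} assigns to each $n\ge1$ and each past $x^s$, $s\ge0$, a map $G(\cdot|x^s):{\cal X}^n\to\{1,2,\ldots,\infty\}$ that takes each finite value at most once. It is {\it natural} if, whenever $P(x^s)>0$, it numbers the strings with $P(y|x^s)>0$ as $1,2,\ldots$ in order of nonincreasing probability. Ties may be broken in any way. For $1\le n\le t$, we put
\[
G_{t,n}\df G(X_{t-n+1}^t|X^{t-n}),\qquad
\imath_{t,n}\df\log\frac1{P(X_{t-n+1}^t|X^{t-n})}.
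\]
\end{definition}

\begin{remark}\label{rem:fixed}
For a natural ranking, $\log G_{t,n}\le\imath_{t,n}$. Moreover, $\{G_{t,n}>M\}$ is the error event of an optimal fixed-length code with $M$ codewords for the window, when both terminals know the past.
\end{remark}

\section{Key Lemmas}
The two lemmas below hold for every general source and every cost function satisfying (\ref{bounded}). For a probability law $q$ on ${\cal U}^\infty$, let $q(u)$ be the probability of the prefix $u$, and put
\[
S_{t,n,d}\df\log\frac{q\bigl(U[t-n+1+\cmax/R]\bigr)}{q\bigl(U[t+d]\bigr)} .
\]
This is the information that the channel carries, as measured by $q$, between the start of the window and the deadline.

\begin{lemma}\label{lem:direct}
For any ranking, any law $q$, any rate $R$ and any $0<\delta\le1/4$, there is an encoder with the following property. All prefixes of its output have positive $q$-probability, and for all $t$ and $d$, a $(t,d)$-overflow almost surely implies that some $1\le n\le t$ satisfies
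\[
S_{t,n,d}\le(1+\delta)\log G_{t,n}+C_R\,\delta(n+d)+5\log\frac1\delta+2,
\]
where $C_R=8+2R/\cmin$. The encoder depends on the source only through the ranking.
\end{lemma}

\begin{IEEEproof}
We use $\log(1+x)\le2x$ and $-\log(1-x)\le2x$ for $0\le x\le1/2$.

{\it Step 1: one law for all windows.}
Since $\sum_{g\ge1}g^{-1-\delta}<2/\delta$, for each $n$ and $x^s$ there is a strictly positive distribution $\pi_n(\cdot|x^s)$ on ${\cal X}^n$ with
\[
\pi_n(y|x^s)\ge\frac\delta2\,G(y|x^s)^{-1-\delta}.
\]
We generate an auxiliary sequence as follows. When $x^s$ has been produced, we {\it restart} with probability $\delta$, independently of everything before. At a restart, we draw $n\ge1$ with probability $\delta(1-\delta)^{n-1}$, and then draw a {\it plan} from $\pi_n(\cdot|x^s)$, which replaces the old plan. Whether or not we restart, the next symbol is the first unused symbol of the current plan, or a fixed symbol if there is none.

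Let $Q$ be the law of this sequence. One way to produce $y\in{\cal X}^n$ after $x^s$ is to restart, to draw the plan $y$, and not to restart in the next $n-1$ steps. Hence $Q(y|x^s)\ge\delta^2(1-\delta)^{2n}\pi_n(y|x^s)$. The case $s=0$ shows that $Q$ is positive on all finite strings. For all $x^s$ and $y\in{\cal X}^n$ we obtain
\begin{equation}\label{Q}
-\log Q(y|x^s)\le(1+\delta)\log G(y|x^s)+4\delta n+3\log\frac1\delta+1 .
\end{equation}

{\it Step 2: the encoder.}
All intervals are closed on the left and open on the right. Give the empty code string the interval $[0,1)$. Given $I(u)$, divide it into consecutive {\it cells} of lengths $q(a|u)|I(u)|$, $a\in{\cal U}$. Let $I(ua)$ be the cell of $a$, extended to the right to $1+\delta$ times its length. Then
\begin{equation}\label{Ilength}
|I(u^i)|=(1+\delta)^iq(u^i).
\end{equation}
The encoder holds a nonempty interval $J\subset I(u)$, where $u$ is the string chosen so far. Initially $J=[0,1)$. It handles the following events in order of time, taking the arrival first in a tie.
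\begin{enumerate}
\item When $x_k$ arrives, it divides $J$ into consecutive {\it slots} of lengths $Q(x|x^{k-1})|J|$, $x\in{\cal X}$. The new $J$ is the slot of $x_k$ with a fraction $\delta$ removed at each end.
\item When a code symbol must start, it sends the symbol $a$ whose cell contains the left endpoint of $J$. The new $J$ is $J\cap I(ua)$.
\end{enumerate}
An empty cell is never chosen. We speak of a {\it cut} if the second operation makes $J$ smaller. After a cut, $J$ runs from a point of the cell to the right end of $I(ua)$, so that $|J|\ge(\delta/2)|I(ua)|$.

Fix a source sequence $x$ with output $u$, and let $J_k$ be the interval just after the arrival of $x_k$. Suppose that the last cut before the arrival of $x_t$ occurs when $u_j$ is chosen, and put $s=\lfloor c(u^{j-1})/R\rfloor$. If there is no such cut, put $j=s=0$. In both cases $n=t-s$ satisfies $1\le n\le t$, and
\begin{equation}\label{cj}
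Rs\le c(u^j)\le R(s+1)+\cmax .
\end{equation}
From then on only the arrivals of $x_{s+1},\ldots,x_t$ change $J$. Thus
\begin{equation}\label{Jt}
|J_t|\ge\frac\delta2\,|I(u^j)|\,(1-2\delta)^n\,Q(x_{s+1}^t|x^s).
\end{equation}

{\it Step 3: overflow.}
Let $u^i$ be the string received at time $t+d$. If it does not determine $x^t$, then it is also received for a sequence $x'$ that first differs from $x$ at some $k\le t$. The two runs agree until the $k$th arrival, when they enter different slots of the same interval. Hence the distance between $J_k$ and the corresponding interval $J_k'$ is at least $\delta|J_k|\ge\delta|J_t|$. Since $J$ only shrinks and is never empty, $I(u^i)$ meets both $J_k$ and $J_k'$. Therefore $|I(u^i)|\ge\delta|J_t|$, and (\ref{Ilength}) and (\ref{Jt}) give
\[
\log\frac{q(u^j)}{q(u^i)}\le(i-j)\log(1+\delta)+4\delta n+2\log\frac1\delta+1-\log Q(x_{s+1}^t|x^s).
\]
By (\ref{cj}), we have $i-j\le R(n+d)/\cmin$, and $u^j$ is a prefix of the string received at time $s+1+\cmax/R$. So the left side is at least $S_{t,n,d}$. Substituting (\ref{Q}) proves the lemma.
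\end{IEEEproof}

\begin{lemma}\label{lem:converse}
Fix a natural ranking, an encoder $\varphi$, and $R,t,d$. Put $\varepsilon_t=\varepsilon_t(\varphi,R,d)$ and $M_n=W(R(n+d)+\cmax)$. For any positive $z_1,\ldots,z_t$ with sum $z$, it holds that
\begin{align}
\Pr\{G_{t,n}>M_n\}&\le\varepsilon_t\qquad(1\le n\le t),\label{c1}\\
\Pr\{G_{t,n}>(1+1/z_n)M_n\mbox{ for some }n\le t\}&\le(1+z)\,\varepsilon_t,\label{c2}\\
\Pr\{\imath_{t,n}\ge\log(M_n/z_n)\mbox{ for some }n\le t\}&\le\varepsilon_t+z.\label{c3}
\end{align}
\end{lemma}

\begin{IEEEproof}
Let ${\cal A}$ be the set of $x^t$ that are determined by some value of $U[t+d]$ of positive probability. Then $\Pr\{X^t\notin{\cal A}\}\le\varepsilon_t$.

Fix $n$, put $s=t-n$, and fix $x^s$ with $P(x^s)>0$. The symbols that start before time $s+1$ form a string $v$ that depends only on $x^s$, and $c(v)\ge R(s+1)$. For each possible output, let $w$ be its shortest continuation of $v$ with $c(vw)>R(t+d)$. These strings $w$ form a prefix-free set, they satisfy $c(w|v)\le R(n+d)+\cmax$, and $vw$ determines $U[t+d]$. Hence {\it at most $M_n$ elements of ${\cal A}$ extend $x^s$}.

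Let $p_1\ge p_2\ge\cdots$ be the probabilities $P(y|x^s)$, $y\in{\cal X}^n$, in the order of the ranking and padded with zeros. Put $e=\Pr\{X^t\notin{\cal A}\,|\,x^s\}$. By the count above,
\[
\sum_{g>M_n}p_g\le e ,
\]
and averaging over $x^s$ gives (\ref{c1}).

If $g>(1+1/z_n)M_n$, then $p_g\le e/(g-M_n)\le z_ne/M_n$. Using the count once more, we get
\[
\Pr\{X^t\in{\cal A},\ G_{t,n}>(1+1/z_n)M_n\,|\,x^s\}\le z_ne .
\]
Averaging over $x^s$, summing over $n$ and adding $\Pr\{X^t\notin{\cal A}\}$ gives (\ref{c2}). Likewise, the count gives $\Pr\{X^t\in{\cal A},\ \imath_{t,n}\ge\log(M_n/z_n)\}\le z_n$, and (\ref{c3}) follows.
\end{IEEEproof}

We record what the lemmas say for a regular cost. Take $q(u)=K^{-\alpha_cc(u)}$. Since $R\tau-\cmax<c(U[\tau])\le R\tau$, we have
\begin{equation}\label{service}
S_{t,n,d}\ge\alpha_cR(n+d)-\alpha_c(R+2\cmax).
\end{equation}
So for the encoder of Lemma \ref{lem:direct}, a $(t,d)$-overflow implies that some $n\le t$ satisfies
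\begin{equation}\label{D}
\log G_{t,n}\ge\frac{\alpha_cR-C_R\delta}{1+\delta}(n+d)-B,\qquad
B=5\log\frac1\delta+2+\alpha_c(R+2\cmax).
\end{equation}
In Lemma \ref{lem:converse}, take $z_n=\delta/(n(n+1))$. We have $1+1/z_n\le4n^2/\delta$ and $\log n\le\delta n+\log(1/\delta)$. Thus $\log((1+1/z_n)M_n)$ is at most
\[
\ell_n\df(\alpha_cR+2\delta)(n+d)+3\log\frac1\delta+2+\alpha_c\cmax ,
\]
and for a natural ranking we obtain
\begin{align}
\Pr\{\log G_{t,n}>\ell_n\mbox{ for some }n\le t\}&\le(1+\delta)\,\varepsilon_t^*(R,d),\label{C}\\
\Pr\{\imath_{t,n}\ge\ell_n\mbox{ for some }n\le t\}&\le\varepsilon_t^*(R,d)+\delta.\label{Ci}
\end{align}

\section{Nearly optimal code for all buffer sizes}
In this section and the next, the cost function is regular. Given $R>0$ and $0<\gamma\le1$, put
\begin{equation}\label{deltaD}
\delta=\gamma\min\left\{\frac14,\ \frac{\alpha_cR}{12+\alpha_cR+4R/\cmin}\right\},\qquad
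D=\frac{8\log(1/\delta)+6}{\alpha_cR}+2+\frac{3\cmax}R .
\end{equation}
Thus $D=\frac{8}{\alpha_cR}\log\frac1\gamma+O(1)$, and $D$ does not depend on the source.

\begin{theorem}\label{th:main}
Let the cost be regular. For every general source, $R>0$ and $0<\gamma\le1$, there is a single encoder $\varphi$ such that
\[
\varepsilon_t\bigl(\varphi,(1+\gamma)R,d+D\bigr)\le(1+\gamma)\,\varepsilon_t^*(R,d)
\qquad\mbox{for all }t\ge1\mbox{ and }d\ge0 .
\]
\end{theorem}

\begin{IEEEproof}
We use Lemma \ref{lem:direct} at the rate $R'=(1+\gamma)R\le2R$, with a natural ranking. The choice of $\delta$ gives $\gamma\alpha_cR\ge\delta(C_{R'}+\alpha_cR+4)$, and hence
\[
\frac{\alpha_cR'-C_{R'}\delta}{1+\delta}\ge\alpha_cR+2\delta .
\]
By (\ref{D}), a $(t,d+D)$-overflow implies that some $n\le t$ satisfies
\begin{align}
\log G_{t,n}&\ge(\alpha_cR+2\delta)(n+d)+\alpha_cRD-5\log\frac1\delta-2-\alpha_c(2R+2\cmax)\nonumber\\
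&=\ell_n+2.\label{plus2}
\end{align}
The theorem now follows from (\ref{C}) and $\delta\le\gamma$.
\end{IEEEproof}

\begin{remark}
By Remark \ref{rem:fixed}, the proof also gives the relation to fixed-length coding. Up to the stated losses, the optimal overflow probability is the probability that, for some $n$, the optimal fixed-length code of size $K^{\alpha_cR(n+d)}$ for the last $n$ symbols fails.
\end{remark}

\begin{remark}\label{rem:tight}
The order $\log(1/\gamma)$ is necessary. Let $K=2$, $c(a|u)=1$ and $R=1$. Let the source emit fair bits until a geometric random time, and a third symbol $*$ forever after. For a given $t$, an encoder can send one dummy symbol and then copy the bits, writing $1$ for the first $*$ and $0$ for later ones. After $X_t$, it sends a flag telling whether $*$ has occurred. Hence $\varepsilon_t^*(1,2)=0$ for every $t$.

Suppose that one encoder of rate $1+\gamma$ has zero $(t,d)$-overflow probability for all $t$. Consider the sequences $x^t{*}{*}\cdots$ with $t\ge0$ and $x^t\in\{0,1\}^t$. The strings received for them at the respective times $t+1+d$ are distinct and prefix-free. The Kraft inequality gives
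\[
\sum_{t\ge0}2^t\,2^{-(1+\gamma)(t+1+d)}\le1 .
\]
This is impossible for $\gamma=0$, and for $\gamma>0$ it forces $(1+\gamma)(d+1)\ge\log(1/\gamma)$.
\end{remark}

In the steady state, the source need not be known. We use the following theorem of Ornstein \cite{Ornstein}; see also \cite{MYG}. For finite ${\cal X}$, there are distributions $\hat p(\cdot|x^k)$ on ${\cal X}$ such that, for every stationary ergodic source and every $x\in{\cal X}$,
\begin{equation}\label{orn}
\lim_{k\to\infty}\hat p(x|X_{-k}^{-1})=\Pr\{X_0=x\,|\,X_{-\infty}^{-1}\}\quad\mbox{a.s.}
\end{equation}

\begin{theorem}\label{th:univ}
Let the cost be regular and ${\cal X}$ be finite. For $R>0$ and $0<\gamma\le1$, there is an encoder $\varphi$, not depending on the source, such that for every stationary ergodic source and every $d\ge0$,
\[
\limsup_{t\to\infty}\Bigl[\varepsilon_t\bigl(\varphi,(1+\gamma)R,d+D\bigr)-(1+\gamma)\,\varepsilon_t^*(R,d)\Bigr]\le0 .
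\]
\end{theorem}

\begin{IEEEproof}
Extend $\hat p$ to blocks by the chain rule, and let $G'$ order the blocks by $\hat p(y|x^s)$. Let $G''$ ignore the past and order the blocks by a fixed mixture of Markov laws. The mixture gives positive weight to every Markov law of finite order with uniform initial distribution and positive rational transition probabilities. Then $G=\min\{2G'-1,2G''\}$ is a ranking. We use it in the proof of Theorem \ref{th:main}. By (\ref{plus2}), an overflow implies that some $n\le t$ satisfies both $\log G'_{t,n}>\ell_n$ and $\log G''_{t,n}>\ell_n$.

Let $H$ be the entropy rate. If $H>\alpha_cR$, then the Shannon--McMillan theorem and (\ref{c3}), with $z_n=t^{-2}$, give $\varepsilon_t^*(R,d)\to1$, and there is nothing to prove. So assume $H\le\alpha_cR$.

{\it Long windows.} The cross-entropy rates of the Markov laws in the mixture come arbitrarily close to $H$. A rank is at most the reciprocal of the probability that defines it. Hence the ergodic theorem gives $\limsup_n\frac1n\log G''(X_{-n+1}^0)\le H$ a.s. Since $\ell_n\ge(H+2\delta)n$, stationarity gives
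\[
\sup_t\Pr\{\log G''_{t,n}>\ell_n\mbox{ for some }N<n\le t\}\le\beta_N,\qquad\mbox{where }\lim_{N\to\infty}\beta_N=0 .
\]

{\it Short windows.} Fix $n$. Applying (\ref{orn}) at $n$ consecutive times, we get $\hat p(X_1^n|X_{-k}^0)\to P(X_1^n|X_{-\infty}^0)$ a.s. So, for almost every past, the estimates converge at each block of positive conditional probability. Both sides are distributions on a finite set, so they converge at all blocks. Strict inequalities between true probabilities are then eventually respected by the estimates. By stationarity, with probability $1-o(1)$ as $t\to\infty$, the map $G'(\cdot|X^{t-n})$ orders ${\cal X}^n$ by nonincreasing $P(\cdot|X_{-\infty}^{t-n})$ for all $n\le N$.

Now condition on $X_{-\infty}^0$. The result is a general source. Give it the natural ranking that equals $G'(\cdot|x^s)$ whenever that order is a correct one, and otherwise breaks ties lexicographically. A received string that determines $X^t$ for the original source almost surely does so for the conditional source. Hence the conditional overflow probability of any encoder has mean at most its original overflow probability. Applying (\ref{C}) conditionally and averaging, we obtain
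\[
\Pr\{\log G'_{t,n}>\ell_n\mbox{ for some }n\le N\}\le(1+\gamma)\,\varepsilon_t^*(R,d)+o(1).
\]
Thus the limit superior in the theorem is at most $\beta_N$ for every $N$.
\end{IEEEproof}

\section{Infimum of achievable rates}
We now derive general formulas. The first one uses the information spectrum of the worst window:
\[
F(R)\df\lim_{d\to\infty}\sup_t\Pr\left\{\max_{1\le n\le t}\frac{\imath_{t,n}}{\alpha_c(n+d)}\ge R\right\}.
\]

\begin{theorem}\label{th:eps}
For a regular cost, any general source and $0\le\varepsilon<1$, it holds that
\[
R(\varepsilon|{\bf X})=\inf\{R>0\,|\,F(R)\le\varepsilon\}.
\]
\end{theorem}

\begin{IEEEproof}
(Direct Part) Let $F(R_0)\le\varepsilon$ and $R>R_0$. Choose $\delta$ with $(\alpha_cR-C_R\delta)/(1+\delta)>\alpha_cR_0$, and use a natural ranking. For all large $d$, (\ref{D}) implies $\imath_{t,n}\ge\log G_{t,n}\ge\alpha_cR_0(n+d)$. Hence $R$ is $\varepsilon$-achievable.

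(Converse Part) Let $R$ be $\varepsilon$-achievable and $R_1>R$. Use (\ref{c3}) with $z_n=K^{-\alpha_c(R_1-R)(n+d)/2}$. For all large $d$ we have $\log(M_n/z_n)\le\alpha_cR_1(n+d)$ for all $n$. Also $\sum_{n\ge1}z_n\to0$ as $d\to\infty$. Hence $F(R_1)\le\varepsilon$.
\end{IEEEproof}

For $\rho>0$, define
\[
\Gamma_n(\rho)\df\sup_{s\ge0}\Ex\Biggl[\Bigl(\sum_{y\in{\cal X}^n}P(y|X^s)^{\frac1{1+\rho}}\Bigr)^{1+\rho}\Biggr],\qquad
\overline H_\rho({\bf X})\df\limsup_{n\to\infty}\frac{\log\Gamma_n(\rho)}{n\rho}.
\]
This is the rate of Arimoto's conditional R\'enyi entropy of order $1/(1+\rho)$, taken at the worst position.

\begin{theorem}\label{th:exp}
For a regular cost, any general source and $E>0$, it holds that
\[
R_e(E|{\bf X})=\frac1{\alpha_c}\inf_{\rho>0}\max\left\{\overline H_\rho({\bf X}),\ \frac E\rho\right\}.
\]
\end{theorem}

\begin{IEEEproof}
Use a natural ranking. We need Ar{\i}kan's guessing inequalities \cite{Arikan} in the following form. For $0<\rho<\rho'$,
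\begin{equation}\label{arikan}
\sup_{t\ge n}\Ex\,G_{t,n}^\rho\le\Gamma_n(\rho)\le\Bigl(\sum_{g\ge1}g^{-\rho'/\rho}\Bigr)^\rho\sup_{t\ge n}\Ex\,G_{t,n}^{\rho'} .
\end{equation}
Indeed, for sorted probabilities $p_g>0$, the left inequality follows from $g\le\sum_h(p_h/p_g)^{1/(1+\rho)}$. The right one follows from H\"older's inequality applied to $p_g^{1/(1+\rho)}=(p_gg^{\rho'})^{1/(1+\rho)}(g^{-\rho'/\rho})^{\rho/(1+\rho)}$.

(Direct Part) Suppose that $\alpha_cR>\max\{\overline H_\rho({\bf X}),E/\rho\}$. Choose $\delta$ so that $r=(\alpha_cR-C_R\delta)/(1+\delta)$ still exceeds this maximum. By (\ref{D}), (\ref{arikan}) and Markov's inequality,
\[
\varepsilon_t(\varphi,R,d)\le K^{\rho B}K^{-\rho rd}\sum_{n\ge1}\Gamma_n(\rho)K^{-\rho rn}.
\]
The sequence $\Gamma_n(\rho)$ is nondecreasing and $r>\overline H_\rho({\bf X})$, so all terms are finite and the series converges. Since $\rho r>E$, the rate $R$ is $E$-reliable.

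(Converse Part) Let $R$ be $E$-reliable, and put $\rho_0=E/(\alpha_cR)$. Using (\ref{c1}) for all $d\ge0$, we get
\[
\Pr\bigl\{G_{t,n}>xK^{\alpha_c(Rn+\cmax)}\bigr\}\le Ax^{-\rho_0}\qquad(x\ge1).
\]
So for $\rho<\rho'<\rho_0$ we have $\Ex\,G_{t,n}^{\rho'}\le A'K^{\rho'\alpha_cRn}$, where $A'$ does not depend on $t$ or $n$. By (\ref{arikan}), $\overline H_\rho({\bf X})\le\alpha_cR\rho'/\rho\le E/\rho$. Letting $\rho\uparrow\rho_0$ shows that the infimum in the theorem is at most $\alpha_cR$.
\end{IEEEproof}

The function $p\mapsto(\sum_yp(y)^{1/(1+\rho)})^{1+\rho}$ is concave. For a stationary source, the supremum in $\Gamma_n(\rho)$ is therefore attained at $s=0$. This extends the formula of \cite{Jelinek,JS,CS} as follows.

\begin{corollary}
For a regular cost and any stationary source, Theorem \ref{th:exp} holds with the R\'enyi entropy rate
\[
\overline H_\rho({\bf X})=\limsup_{n\to\infty}\frac{1+\rho}{n\rho}\log\sum_{x^n}P(x^n)^{\frac1{1+\rho}} .
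\]
\end{corollary}

For blocks of length $n$, the second-order term of the rate is of order $1/\sqrt n$ \cite{NM}. For a buffer of size $d$, it is of order $1/d$.

\begin{theorem}\label{th:second}
Let the cost be regular. Let the source be i.i.d., and let $-\log P(X_1)$ have mean $H$ and variance $0<\sigma^2<\infty$. For $0<\varepsilon<1$, it holds as $d\to\infty$ that
\[
R(\varepsilon,d|{\bf X})=\frac H{\alpha_c}+\frac{\sigma^2\ln(1/\varepsilon)}{2\alpha_cH\,d}+o\left(\frac1d\right).
\]
\end{theorem}

\begin{IEEEproof}
Fix $a>0$, and put $R=(H+a/d)/\alpha_c$ and $\delta=d^{-2}$. The thresholds in (\ref{D}) and (\ref{Ci}) both have the form
\[
\bigl(H+a/d+O(d^{-2})\bigr)n+Hd+O(\log d),
\]
with error terms that do not depend on $n$. As $n$ grows, $\imath_{t,n}-nH$ is a random walk $Z_n$ whose steps have mean zero and variance $\sigma^2$. Kingman's heavy-traffic theorem \cite{Kingman} states that, for such a walk and $x>0$,
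\[
\lim_{\theta\downarrow0}\Pr\Bigl\{\theta\sup_{n\ge0}(Z_n-\theta n)>x\Bigr\}=\exp(-2x/\sigma^2).
\]
Hence the upper bound on $\sup_t\varepsilon_t$ given by (\ref{D}) and $\log G_{t,n}\le\imath_{t,n}$ tends to $\exp(-2aH/\sigma^2)$. So does the lower bound given by (\ref{Ci}), and that bound also applies to all smaller rates, because $\ell_n$ increases with $R$. The common limit is less than $\varepsilon$ if $a>\sigma^2\ln(1/\varepsilon)/(2H)$, and greater than $\varepsilon$ if the reverse inequality holds.
\end{IEEEproof}

\section{Infimum of sustainable rate for arbitrary cost function}
From now on we assume only (\ref{bounded}). There is no equation that defines a cost capacity, so we define capacities by counting.

Fix $L\ge\cmax$. Let $\Lambda_k$ be the set of strings of cost at least $kL$ whose proper prefixes all cost less than $kL$. Each $v\in\Lambda_k$ satisfies $c(v)<kL+\cmax\le(k+1)L$. The sets $\Lambda_0,\Lambda_1,\ldots$ are the levels of a tree, in which the children of $v\in\Lambda_k$ are its extensions in $\Lambda_{k+1}$.

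\begin{definition}
An {\it $L$-tree} is a subtree of this tree that contains the root and has no leaves. One of its vertices is {\it $\alpha$-poor} if it has fewer than $K^{\alpha L}$ children in the subtree.
\begin{enumerate}
\item The {\it streaming capacity} $\alpha_s$ is the supremum of all $\alpha$ with the following property. For every $\beta>0$ there are $L$ and an $L$-tree in which the $\alpha$-poor vertices have upper density at most $\beta$ along every branch.
\item The {\it lower capacity} $\underline\alpha$ is the supremum of all $\alpha$ for which there are $L$ and an $L$-tree with no $\alpha$-poor vertex.
\item The {\it upper capacity} is $\overline\alpha=\limsup_{L\to\infty}\frac1L\log W(L)$.
\end{enumerate}
\end{definition}

The last two are analogues of the modified lower dimension and the Assouad dimension \cite{Fraser}. The full tree with large $L$ shows that $1/\cmax\le\underline\alpha\le\alpha_s$. An $L$-tree with no $\alpha$-poor vertex gives $W(kL+\cmax)\ge K^{\alpha kL}$, so that $\underline\alpha\le\overline\alpha$.

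An $L$-tree yields a substitute for (\ref{service}). Let $q$ be the law that chooses a child uniformly at each vertex. The output of the encoder of Lemma \ref{lem:direct} then follows a branch $v_0,v_1,\ldots$ of the $L$-tree. Let $Rd\ge3L+\cmax$, and put
\[
k=\lfloor R(t+d)/L\rfloor,\qquad j=\lceil(R(t-n+1)+\cmax)/L\rceil .
\]
Then $k-j\ge(R(n+d-1)-\cmax)/L-2\ge1$. The string $U[t-n+1+\cmax/R]$ is a prefix of $v_j$, and $v_{k-1}$ is a prefix of $U[t+d]$. If at most $\eta(k-j)$ of $v_j,\ldots,v_{k-1}$ are $\alpha$-poor, where $0\le\eta<1$, it follows that
\begin{equation}\label{treeservice}
S_{t,n,d}\ge\alpha L\bigl((1-\eta)(k-j)-1\bigr)\ge(1-\eta)\alpha R(n+d)-\alpha(R+\cmax+3L).
\end{equation}

\begin{theorem}\label{th:sus}
For any cost function satisfying (\ref{bounded}) and any finite-alphabet stationary ergodic source with entropy rate $H$, it holds that
\[
R_s({\bf X})=\frac H{\alpha_s}.
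\]
\end{theorem}

\begin{IEEEproof}
(Direct Part) Let $R>H/\alpha_s$, and choose $\alpha<\alpha_s$ with $\alpha R>H$. Choose small $\eta,\delta>0$ such that
\begin{equation}\label{margin}
(1-\eta)\alpha R-C_R\delta\ge(1+\delta)(H+\eta).
\end{equation}
Choose $m$ so that $f_i=-\log P(X_i|X_{i-m}^{i-1})$ has mean less than $H+\eta$. By the ergodic theorem,
\[
Y_t=\sup_{n\ge1}\sum_{i=t-n+1}^t(f_i-H-\eta)
\]
is finite a.s., and it is a stationary ergodic sequence. Rank the windows by the Markov approximation of order $m$, with the first $m$ symbols taken as uniform. Then
\begin{equation}\label{rankY}
\log G_{t,n}\le m\log|{\cal X}|+n(H+\eta)+Y_t .
\end{equation}

Given $\beta>0$, take an $L$-tree as in the definition of $\alpha_s$, and apply Lemma \ref{lem:direct} with its law $q$. On the branch followed by the output, call a level $k$ {\it late} if, for some $j<k$, more than $\eta(k-j)$ of $v_j,\ldots,v_{k-1}$ are $\alpha$-poor. The late levels below a given bound can be covered by disjoint intervals $(j,k]$ of this kind: start from the largest late level and work downward. Hence the late levels have upper density at most $\beta/\eta$. Each level equals $\lfloor R(t+d)/L\rfloor$ for at most $L/R+1$ values of $t$. So the times $t$ for which this level is late have upper density at most $(1+R/\cmax)\beta/\eta$.

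At any other time $t$, (\ref{treeservice}) holds for all $n\le t$. By Lemma \ref{lem:direct}, (\ref{margin}) and (\ref{rankY}), an overflow then implies $Y_t\ge(H+\eta)d-B'$, where the constant $B'$ does not depend on $t$ or $d$. Thus, almost surely, the overflow times have upper density at most
\[
(1+R/\cmax)\beta/\eta+\Pr\{Y_0\ge(H+\eta)d-B'\}.
\]
We take $\beta$ small and then $d$ large. Hence $R$ is sustainable.

(Converse Part) We may assume $H>0$. Let $R$ be sustainable, and let $0<\alpha<\alpha_1<H/R$. We shall show that $\alpha\le\alpha_s$. The code behaves well only on almost every sequence, whereas we need a tree that is good along every branch. We first estimate the law of the output and then prune the tree.

Choose $0<\eta<\min\{1/4,H\}$ with $(1-3\eta)(H-\eta)>\alpha_1R$. By martingale convergence and monotone convergence, there is $m$ such that
\[
\tilde f_i=\inf_{k\ge m}\log\frac1{P(X_i|X_{i-k}^{i-1})}
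\]
has mean greater than $H-\eta$. Then $\tilde Y_s=\sup_{t\ge s}\sum_{i=s+1}^t(H-\eta-\tilde f_i)$ is finite a.s., stationary and ergodic, and
\begin{equation}\label{infolow}
-\log P(X_{s+1}^t|X^s)\ge(t-s)(H-\eta)-\tilde Y_s\qquad(m\le s\le t).
\end{equation}
Given $\beta>0$, choose $b$ with $\Pr\{\tilde Y_0>b\}\le\beta$. Choose an encoder and $d$ for which the overflow times have upper density at most $\beta$ a.s. Let $\mu$ be the law of the output. Let $N$ be a large integer, put $L=RN$, and let $V_k$ be the prefix of the output that lies in $\Lambda_k$.

Call $k\ge1$ {\it good} if both of the following exist:
\begin{enumerate}
\item an integer $s\in[kN,kN+\eta N)$ with $\tilde Y_s\le b$;
\item an integer $t$ with $t+d\in((k+1)N-\eta N,(k+1)N]$ and no $(t,d)$-overflow.
\end{enumerate}
Each range contains at least $\eta N/2$ integers, and ranges of the same kind are disjoint. So the indices that are not good have upper density at most $4\beta/\eta$ a.s.

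Let $k$ be good. All symbols of $V_k$ start before time $kN$, so $V_k$ is a function of $X^s$, and $\mu(V_k)\ge P(X^s)$. On the other hand, $V_{k+1}$ determines $U[t+d]$, which determines $X^t$, so $\mu(V_{k+1})\le P(X^t)$. For large $N$ we have $s\ge m$ and $t-s\ge(1-3\eta)N$. Then (\ref{infolow}) gives
\[
\mu(V_{k+1}|V_k)\le K^{\,b-(1-3\eta)(H-\eta)N}\le K^{-\alpha_1L}.
\]
Call an edge from $v$ to its child $w$ {\it heavy} if $\mu(w|v)>K^{-\alpha_1L}$. We have shown that heavy edges have upper density at most $4\beta/\eta$ along $\mu$-almost every branch. Hence, for some $k_0$, the following set ${\cal Z}$ has $\mu({\cal Z})>0$. It consists of the branches that have at most $5\beta k/\eta$ heavy edges among their first $k$ edges, for every $k\ge k_0$.

Put $h(v)=\mu({\cal Z}|v)$. We grow an $L$-tree from the root, keeping $h$ positive. At a vertex $v$, let ${\cal N}(v)$ be the set of children $w$ with $\mu(w)>0$ and $h(w)\ge h(v)/2$. Since $\sum_w\mu(w|v)h(w)=h(v)$, we have
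\[
\sum_{w\in{\cal N}(v)}\mu(w|v)h(w)\ge h(v)/2 .
\]
If $|{\cal N}(v)|\ge K^{\alpha L}$, we keep all of ${\cal N}(v)$. Otherwise we keep a single $w\in{\cal N}(v)$ with $\mu(w|v)h(w)\ge K^{-\alpha L}h(v)/2$. Only in the second case is $v$ an $\alpha$-poor vertex. In that case, either the kept edge is heavy, or
\begin{equation}\label{jump}
h(w)\ge K^{(\alpha_1-\alpha)L}\,h(v)/2 .
\end{equation}

Consider the first $k\ge k_0$ edges of any branch of this $L$-tree. Since $h>0$ at their end, some branch in ${\cal Z}$ begins with them, so at most $5\beta k/\eta$ of them are heavy. Along each edge $h$ falls by at most a factor $2$, and $h\le1$. So (\ref{jump}) occurs at most $(k-\log\mu({\cal Z}))/((\alpha_1-\alpha)L)$ times. Therefore, along every branch, the $\alpha$-poor vertices have upper density at most
\[
\frac{5\beta}\eta+\frac1{(\alpha_1-\alpha)L}.
\]
Since $\eta$ does not depend on $\beta$, this can be made arbitrarily small. Thus $\alpha\le\alpha_s$ for every $\alpha<H/R$, that is, $R\ge H/\alpha_s$.
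\end{IEEEproof}

\begin{remark}
Real-time coding can need a larger rate than block coding. Let the cost of a symbol depend only on its position, in the pattern $1,2,1,1,2,2,1,1,1,2,2,2,\ldots$. A string of length $l$ costs $(3/2+o(1))l$, so block codes need the cost $3H/2$ per source symbol. The runs of $2$'s contain two thirds of the levels. Inside a long run, a level contains $L/2$ symbols on average. So for $\alpha>1/2$, the $\alpha$-poor vertices have upper density at least $\frac23(1-\frac1{2\alpha})$ in any $L$-tree. Hence $\alpha_s=1/2$ and $R_s({\bf X})=2H$.
\end{remark}

Lastly, we ask when a single number describes the effect of the cost on the overflow probabilities of all general sources. We indicate the cost function by a superscript, and write $l$ for the codeword length, that is, for the cost $1$ per symbol.

\begin{definition}
Let $\alpha,\alpha'>0$. The pair $(c,\alpha)$ {\it simulates} $(c',\alpha')$ if for all $r>0$ and $0<\gamma\le1$ there is $D<\infty$ with the following property. For every general source, some encoder $\varphi$ satisfies
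\[
\varepsilon_t^{c}\bigl(\varphi,(1+\gamma)r/\alpha,d+D\bigr)\le(1+\gamma)\,\varepsilon_t^{*,c'}(r/\alpha',d)\qquad\mbox{for all }t\mbox{ and }d .
\]
\end{definition}

\begin{theorem}\label{th:iff}
Let $c$ satisfy (\ref{bounded}). The pairs $(c,\alpha)$ and $(l,1)$ simulate each other if and only if $\underline\alpha=\overline\alpha=\alpha$. In that case, Theorems \ref{th:main}, \ref{th:univ}, \ref{th:eps} and \ref{th:exp} hold for $c$ with $\alpha_c=\alpha$, where $D$ is a finite constant depending only on $c$, $R$ and $\gamma$.
\end{theorem}

\begin{IEEEproof}
(Direct Part) Let $\underline\alpha=\overline\alpha=\alpha$, and take $\alpha_1<\alpha<\alpha_2$. By (\ref{treeservice}) with $\eta=0$, we have $S_{t,n,d}\ge\alpha_1R(n+d)-O(1)$ for all sufficiently large $d$. By definition, $\log W(L)\le\alpha_2L+O(1)$. Hence (\ref{D}) holds for large $d$ with $\alpha_1$ in place of $\alpha_c$, and the converse bounds hold with $\alpha_2$. Only the additive constants change, and they do not depend on the source. Regularity was used nowhere else in the four proofs.

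For Theorems \ref{th:main} and \ref{th:univ}, choose $\alpha_2/\alpha_1<1+\gamma$, then $\delta$ small, and then $D$ large. This gives (\ref{plus2}) again. The same choice works when the direct bound is used for one of $c$ and $l$, and the converse bound for the other. This gives the two simulations. For Theorems \ref{th:eps} and \ref{th:exp}, let $\alpha_1,\alpha_2\to\alpha$.

(Converse Part) Suppose that $(c,\alpha)$ simulates $(l,1)$. Take $r=1$ and the i.i.d.\ uniform source on ${\cal U}$. Copying the source shows that $\varepsilon_t^{*,l}(1,1)=0$. So some encoder for $c$, of rate $R=(1+\gamma)/\alpha$, never overflows with $d=\lceil1+D\rceil$. Put $L=RN$ for a large integer $N$, and consider the $L$-tree formed by all its outputs. The vertex $V_k$ is a function of $X^{kN}$, while $V_{k+1}$ determines $X^{(k+1)N-d}$. So every vertex has at least $K^{N-d}$ children. Letting $N\to\infty$ and then $\gamma\to0$ gives $\underline\alpha\ge\alpha$.

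Suppose that $(l,1)$ simulates $(c,\alpha)$, and take $r=\alpha\cmin$. Choose a nonempty string $u$ and a prefix-free set that attain $W(L)$, and put $t=\lfloor c(u)/\cmin\rfloor\ge1$. Let $X_t$ be uniform on this set, and let all other source symbols be constant. Sending $u$ and then the string $X_t$ shows that $\varepsilon_t^{*,c}(\cmin,1+L/\cmin)=0$. We apply (\ref{c1}) with $n=1$ to the simulating encoder for $l$, and obtain
\[
\log W(L)\le(1+\gamma)\alpha\cmin\,(2+L/\cmin+D)+1 .
\]
Since $D$ does not depend on $L$, this gives $\overline\alpha\le\alpha$. Together with $\underline\alpha\le\overline\alpha$, the proof is complete.
\end{IEEEproof}

\begin{remark}
The equality $\underline\alpha=\overline\alpha$ holds whenever the memory fades, in the sense that $|c(w|u)-c(w|u')|=o(|w|)$ uniformly in $u$ and $u'$. This includes every cost function of finite memory, regular or not. Indeed, the strings of a set attaining $W(L)$ then cost at most $L+o(L)$ after any $u'$. So, for some $L'=L+o(L)$, every vertex of the full $L'$-tree has at least $W(L)$ children.
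\end{remark}

\section{Conclusion}
For regular cost functions, we have reduced the buffer overflow problem of a general source to fixed-length coding on the windows that end at the present time. A single sequential code meets all the resulting bounds, up to a factor $1+\gamma$ in rate and in probability and an additional buffer of order $\log(1/\gamma)$. For arbitrary costs satisfying (\ref{bounded}), the streaming capacity gives the sustainable rate of every finite-alphabet stationary ergodic source. Equivalence to the codeword length holds exactly when the lower and upper capacities agree.

We have not determined the overflow exponent when $\underline\alpha<\overline\alpha$. The best coefficient of $\log(1/\gamma)$ in Theorem \ref{th:main} is also open; for the channel of Remark \ref{rem:tight}, it lies between $1$ and $8$. Our encoders are not limited in computation or working memory, and efficient versions remain to be found.

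\end{document}
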